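# Two Thirds Is the Threshold for MST Spacing with Relaxed Minimum Size Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation of a clustering can be measured by its minimum spacing or by the cost of a minimum spanning tree on its groups. Laber and Murtinho studied both criteria when every group must have at least $L$ points. For the first, they showed that the optimum can be matched in polynomial time once groups of $(1-\epsilon)L$ points are tolerated. For the second, they obtained a logarithmic approximation and asked for a constant one.

We determine the best constant under this relaxation. For every $\gamma>2/3$ there is an $\epsilon>0$ for which reaching $\gamma$ times the optimal MST spacing is NP-hard, even for points on a line and constant $L$. Conversely, for every $\epsilon>0$ and every distance function, the ratio $2/3-\epsilon$ can be reached in quasi-polynomial time.

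## 1 Introduction

A clustering can be judged by how tight its groups are or by how far apart they lie. Laber and Murtinho [LM23] studied two criteria of the second kind, the minimum spacing (Min-Sp) and the minimum spanning tree spacing (MST-Sp). Single-linkage maximizes both but tends to isolate outliers. They therefore ask for a *$(k,L)$-clustering*: a partition of the $n$ points into $k$ groups of at least $L$ points each. An algorithm is a *$(\beta,\gamma)$-approximation* if it returns a $(k,\lfloor\beta L\rfloor)$-clustering whose value is at least $\gamma$ times that of the best $(k,L)$-clustering.

For Min-Sp, a slight relaxation removes all the difficulty: [LM23] gives a $(1-\epsilon,1)$-approximation. For MST-Sp it gives a $(\rho(1-\epsilon)/2,\,1/H_{k-1})$-approximation, where $\rho=\min\{n/(kL),2\}$ and $H_{k-1}$ is a harmonic number. Its lower bound applies only to $\beta=1$, and the ratio it excludes tends to $1$ as $k$ grows. Thus even a $(1-\epsilon,1)$-approximation for MST-Sp remained possible.

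**Our Results.** We prove that for every $\gamma>2/3$ there is an $\epsilon>0$ such that a $(1-\epsilon,\gamma)$-approximation for MST-Sp is NP-hard (Theorem 5.5). The same holds for every $\gamma>4/5$ on instances with $\rho=2$. So, unless P = NP, the factor $1/H_{k-1}$ of [LM23] cannot be replaced by any constant above $4/5$.

We also give a $(1-\epsilon,2/3-\epsilon)$-approximation that runs in quasi-polynomial time (Theorem 4.6). Unless NP has quasi-polynomial algorithms, the constant $2/3$ is therefore optimal in both results.

The number $2/3$ arises as follows. In our hard instances, a large single-linkage cluster can be treated in three ways.

- If it is kept apart from all other points, it earns one unit.
- If it is pooled with many other clusters, it loses that unit. Its fragments can then form small groups with theirs, which also earn one unit.
- If it is pooled with one suitable partner, it earns half a unit and still forms the small groups, for a total of $3/2$.

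Our algorithm does as well as the first two options. Our reduction shows that it is hard to use the third for even a small fraction of the clusters, although the optimum uses it for nearly all of them.

**Related Work.** The closest work is [LM23], and we know of no earlier lower bound for MST-Sp with relaxed sizes. At a single distance scale, the problem resembles bin covering [AJKL84]. Our hardness comes from the interaction between scales, which is closer to the alignment of unordered trees [ZJ94] and to tree-constrained matching [CEKM11]. Both are APX-hard, but we need a gap between almost all and almost none of the nodes being matched. We obtain it from hypergraph vertex cover [DGKR05]. Using codes to fit a hard instance into logarithmically many coordinates is an idea of Trevisan [Tre00]. Here the coordinates are distance scales.

The algorithm borrows assignment rounding [LST90, BD05], the shifting argument of linear grouping [FL81], and dynamic programming over vectors of counts, as used for balanced tree partitioning [FF15].

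## 2 Preliminaries

Let $X$ be a set of $n$ points with a symmetric nonnegative distance function. The *spacing* of two groups is the least distance between a point of one and a point of the other. For a clustering $\mathcal C$, $\text{MST-Sp}(\mathcal C)$ is the cost of a minimum spanning tree of the complete graph on its groups, weighted by spacing. We assume $k\ge2$ and $n\ge kL$. We also assume $L\ge 2$, since single-linkage is optimal for $L=1$ [LM23].

We use two known results. A proof of the first is recalled in the appendix.

**Lemma 2.1** ([LST90, BD05]). *Consider a partition of a set into groups, and a family of disjoint subsets with at most $x$ points each. In polynomial time, each subset can be moved entirely into one of the groups that it meets, so that no group's size decreases by more than $x$.*

**Theorem 2.2** ([DGKR05]; for the degree bound see [GL17, Theorem 5]). *For every $\delta>0$ there are constants $f\ge3$ and $D$ such that, for $f$-uniform hypergraphs $(U,E)$ of maximum degree at most $D$, it is NP-hard to distinguish the following cases.*

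- *YES: some set of at most $\delta|U|$ vertices meets every edge.*
- *NO: every set of more than $\delta|U|$ vertices contains an edge.*

## 3 Relating MST-Sp and nested partitions

A *layered instance* replaces the distances by partitions $\mathcal P_1,\dots,\mathcal P_m$ of $X$, called *layers*, with positive weights $w_1,\dots,w_m$. Each layer refines or equals the previous one, and we put $\mathcal P_0=\{X\}$. The sets of a layer are its *blocks*. The blocks form a tree, in which a set that occurs in several layers appears once for each.

The *components* of a clustering $\mathcal C$ at layer $i$ are the minimal nonempty sets that are both unions of groups and unions of blocks of $\mathcal P_i$. Let $c_i(\mathcal C)$ be their number, and define
$$\operatorname{val}(\mathcal C)=\sum_{i=1}^m w_i\,(c_i(\mathcal C)-1).$$
Components at later layers refine those at earlier layers. Splitting a group never decreases any $c_i$.

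For $t>0$, let $\mathcal P(t)$ be the partition obtained by connecting all pairs of points at distance less than $t$. By Kruskal's algorithm, the number of components of $\mathcal C$ with respect to $\mathcal P(t)$ is one more than the number of edges of weight at least $t$ in its MST. This gives reductions in both directions.

**Lemma 3.1.** *Fix $0<\epsilon<1/2$. From an instance with optimum $\mathrm{OPT}>0$ we can build at most $n^2$ layered instances with $O(\log k)$ layers. In all of them $\operatorname{val}\le\text{MST-Sp}$. In one of them, an optimal $(k,L)$-clustering has value at least $(1-2\epsilon)\mathrm{OPT}$.*

*Proof.* Try every positive distance as $t_1$. Put $t_i=(1-\epsilon)^{i-1}t_1$, stopping at the first $m$ with $t_m\le\epsilon t_1/k$. Let $t_{m+1}=0$, $\mathcal P_i=\mathcal P(t_i)$ and $w_i=t_i-t_{i+1}$. Then $\operatorname{val}$ is the cost of the MST after each weight is rounded down to some $t_i$. When $t_1$ is the heaviest edge of the optimal MST, this rounding loses at most $\epsilon\,\mathrm{OPT}+kt_m\le2\epsilon\,\mathrm{OPT}$. ∎

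**Lemma 3.2.** *For every $T>0$, the points of a layered instance can be placed on a line so that $\text{MST-Sp}(\mathcal C)=k-1+T\operatorname{val}(\mathcal C)$ for every clustering with $k$ groups.*

*Proof.* Order the points so that every block is an interval. Make the gap between consecutive points equal to $1$ plus $T$ times the total weight of the layers that separate them. Then $\mathcal P(t)$ consists of singletons for $t\le1$. As $t$ grows, it equals $\mathcal P_m,\dots,\mathcal P_1$ on intervals of lengths $Tw_m,\dots,Tw_1$, and then becomes $\{X\}$. Integrating over $t$ gives the formula. ∎

## 4 Reaching two thirds

Fix $0<\epsilon\le1/20$ and a layered instance. Let $\mathcal C^*$ be a $(k,L)$-clustering of maximum value. A block is *huge* if it has at least $L/\epsilon$ points and *tiny* if it has at most $\epsilon L$. Let $\eta_i$ be the number of huge blocks of layer $i$, and let
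$$\mu_i=\sum_{B\in\mathcal P_i}\min\{|B|/L,\,1\}.$$
Layer $i$ is *saturated* if $\eta_i\ge k$ or $\mu_i\ge3k$.

> **Algorithm 1**
> 1. Set aside the first saturated layer and all later ones (Lemma 4.1).
> 2. Build a clustering $\mathcal A$ by greedy splitting (Lemma 4.2).
> 3. Pack the points into lumps, and cluster the lumps by dynamic programming (Lemma 4.5).
> 4. Convert the result into a clustering $\mathcal B$ of the points (Lemma 4.4).
> 5. Take the better of $\mathcal A$ and $\mathcal B$, and extend it to the layers set aside.

Steps 2 and 5 use the following *splitting rule* with a parameter $x$. A union $K$ of blocks of one layer can be split into two such unions, of at least $x$ points each, in either of two cases: $K$ has two blocks of size at least $x$, or $\sum_{B\subseteq K}\min\{|B|,x\}\ge3x$. In the second case, collect blocks until their contribution to the sum first reaches $x$.

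**Lemma 4.1.** *For $\beta,\gamma\le1$, a $(\beta,\gamma)$-approximation for instances without saturated layers yields one for all layered instances.*

*Proof.* Let $j$ be the first saturated layer, and solve the instance formed by the earlier layers. Replace the groups by the components at layer $j-1$. While there are fewer than $k$ groups, the splitting rule with $x=L$ applies to one of them at layer $j$, and we apply it. No $c_i$ with $i<j$ decreases. Every $c_i$ with $i\ge j$ ends at its largest possible value, $k$. ∎

From now on, no layer is saturated.

**Lemma 4.2.** *We can find in polynomial time a $(k,\lfloor(1-\epsilon)L\rfloor)$-clustering $\mathcal A$ such that $a_i:=c_i(\mathcal A)\ge\max\{\eta_i,\epsilon\mu_i/3\}$ for all $i$.*

*Proof.* Start with the single part $X$. For $i=1,\dots,m$, apply the splitting rule at layer $i$ with $x=L/\epsilon$, as long as it applies and there are fewer than $k$ parts. If we stop with $k$ parts, the bound holds because the layer is not saturated. Otherwise each part has at most one huge block and contributes less than $3/\epsilon$ to $\mu_i$, and the bound holds again.

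A part with $z\ge L/\epsilon$ points can be cut into as many as $\lfloor z/((1-\epsilon)L)\rfloor\ge z/L$ groups of the required size. Since $n\ge kL$, we can cut the parts into exactly $k$ groups. This is also possible if $X$ was never split. ∎

We have $\epsilon^2\mu_i\le3\epsilon a_i$. Treating $a_i=1$ and $a_i\ge2$ separately gives
$$\lfloor\epsilon^2\mu_i\rfloor\le6\epsilon(a_i-1).\tag{1}$$

We next reduce the minimum size to a constant by packing the points into *lumps* of at least $u$ points. If $L<\epsilon^{-5}$, we take $u=1$, make each point a lump and keep the layers.

Otherwise let $u=\lfloor\epsilon^5L\rfloor$. Decompose the tree of non-tiny blocks into downward paths, each ending at a leaf of that tree. The *home* of a point is the deepest non-tiny block that contains it. For each path, list the points with a home on it, by increasing depth of home. The list has more than $\epsilon L$ points, since it includes the whole leaf. Cut it into consecutive lumps, the first with between $u$ and $2u-1$ points and the others with exactly $u$.

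A lump meets at most one non-tiny block of each layer. In layer $i$ of the *lumped instance*, the lumps that meet the same non-tiny block form a block, and the remaining lumps are singletons.

In both cases $L/u\le2\epsilon^{-5}$. Let $\ell=\lceil(1-2\epsilon)L/u\rceil$. A clustering of the lumps is *admissible* if it has between $(1-\epsilon^2)k$ and $k$ groups, each with at least $\ell$ lumps.

**Lemma 4.3.** *Some admissible clustering $\mathcal C'$ satisfies $c_i(\mathcal C')\ge c_i(\mathcal C^*)-\lfloor\epsilon^2\mu_i\rfloor$ for all $i$.*

*Proof.* If $L<\epsilon^{-5}$, take $\mathcal C^*$. Otherwise call a point *early* if it lies in the first lump of its path. Call a group of $\mathcal C^*$ *damaged* if more than an $\epsilon$ fraction of its points are early.

Delete the early points and apply Lemma 2.1 to the remaining lumps. Every undamaged group receives at least $(1-\epsilon)L-u$ points, hence at least $\ell$ lumps. Discard the damaged groups, and replace each lump of an undamaged group by its predecessor on the path. A non-tiny block that meets a lump contains the next lump. So if two groups now share a block, they shared one at the same layer in $\mathcal C^*$.

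Add the unassigned lumps one at a time. Each goes to the group of an assigned lump with which it shares a block at the deepest possible layer. This creates no new connection between groups. Call the result $\mathcal C'$. Then $c_i(\mathcal C')$ is at least the number of components of $\mathcal C^*$ at layer $i$ that contain an undamaged group.

At most $\mu_i/\epsilon$ paths start at layer $i$ or earlier. To see this, take the last block of each such path among the layers up to $i$. These blocks are disjoint and have more than $\epsilon L$ points. Each is a block of layer $i$ or a union of tiny blocks of layer $i$, so each contributes more than $\epsilon$ to $\mu_i$. These paths therefore carry at most $2\epsilon^4L\mu_i$ early points.

Taking $i=m$ shows that at most $2\epsilon^3\mu_m\le\epsilon^2k$ groups are damaged. Thus $\mathcal C'$ is admissible.

Finally, consider a component at layer $i$ all of whose groups are damaged. More than an $\epsilon$ fraction of its points are early. A path that starts after layer $i$ has all or none of its points in this component, and at most a $2\epsilon^4\le\epsilon/2$ fraction of them are early. So the component has at least $\epsilon L/2$ early points from the other paths. There are at most $4\epsilon^3\mu_i\le\epsilon^2\mu_i$ such components. ∎

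The conversion in the other direction is proved in the appendix.

**Lemma 4.4.** *An admissible clustering of value $V$ can be turned in polynomial time into a $(k,\lfloor(1-4\epsilon)L\rfloor)$-clustering of value at least $(1-4\epsilon)V$.*

Mark one lump that meets a deepest huge block, or any lump if no block is huge. Let $S=\lceil L/(\epsilon^3u)\rceil$, which is bounded by a constant. A nonempty union of blocks of layer $i$ of the lumped instance is *simple* if it avoids the marked lump and all but at most $S$ of its lumps lie in one block, its *anchor*. Let $s_i$ be the number of simple components of $\mathcal C'$ at layer $i$.

**Lemma 4.5.** *An admissible clustering of value at least $\sum_iw_is_i$ can be found in time $n^{(m+1)^{O(1)}}$.*

*Proof.* Let $K$ be simple at layer $i$, or let $K$ be the set of all lumps, with $i=0$ and $w_0=0$. Define
$$F(i,K,g)=w_i+\max\sum_rF(i_r,K_r,g_r).$$
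The maximum is over disjoint sets $K_r\subseteq K$, simple at layers $i_r>i$, and integers $g_r$, such that the remaining lumps of $K$ can be partitioned into exactly $g-\sum_r g_r$ groups of at least $\ell$ lumps. It is $-\infty$ if there is no such choice.

Unfolding the recursion from layer $0$ gives a clustering with $g$ groups. The sets chosen at layer $i$ are disjoint, avoid the marked lump, and are unions of components. So there are at most $c_i-1$ of them, and the clustering has value at least $F$. On the other hand, the simple components of $\mathcal C'$ form a valid system of choices. Hence $F\ge\sum_iw_is_i$ for some $g$ between $(1-\epsilon^2)k$ and $k$.

There are polynomially many triples $(i,K,g)$, and it remains to compute each maximum. The *shape* of a block with at most $S$ lumps, none of them marked, consists of its layer and the isomorphism type of the partitions that later layers induce on it. There are at most $S(m+1)^S$ shapes. For a simple set, $F$ depends only on $g$, the anchor and the shapes of the other blocks.

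We thus have to select disjoint blocks inside $K$, from layers after $i$, and use each in one of two ways. A *donor* offers its shape. An *anchor* picks a number $g_r$ and a simple set anchored at it, earns the corresponding $F$, and requests the shapes of the other blocks of that set. The selection can be assembled into disjoint simple sets whenever offers equal requests for every shape, and every valid choice arises in this way.

Process the tree of blocks bottom-up. Each block is a donor, is an anchor, or combines the tables of its children. A table stores the best earnings for each value of $\sum g_r$, of the number of lumps used, and of the vector of offers minus requests. Tables have $n^{O(S(m+1)^S)}$ entries, and two of them can be combined in time quadratic in their size. ∎

We can now analyze the algorithm.

**Theorem 4.6.** *For every fixed $\epsilon>0$, MST-Sp has a $(1-\epsilon,\,2/3-\epsilon)$-approximation that runs in time $\exp((\log n)^{O(1)})$.*

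*Proof.* Consider the components of $\mathcal C'$ at layer $i$ that avoid the marked lump. Each is simple, or meets two huge blocks, or has more than $S$ lumps that meet no huge block of that layer.

If $\eta_i>0$, the marked lump meets a huge block of layer $i$. Since $\eta_i\le a_i$, there are at most $(a_i-1)/2$ components of the second kind. At most $\mu_iL/(\epsilon u)$ lumps meet no huge block, so there are at most $\lfloor\epsilon^2\mu_i\rfloor$ of the third kind. Lemma 4.3 and (1) give
$$c_i(\mathcal C^*)-1\le s_i+\left(\tfrac12+12\epsilon\right)(a_i-1).$$
Multiplying by $w_i$, summing, and using Lemmas 4.4 and 4.5, we get
$$\operatorname{val}(\mathcal C^*)\le\frac{\operatorname{val}(\mathcal B)}{1-4\epsilon}+\left(\tfrac12+12\epsilon\right)\operatorname{val}(\mathcal A).$$
So the better of $\mathcal A$ and $\mathcal B$ has value at least $(2/3-O(\epsilon))\operatorname{val}(\mathcal C^*)$. We run the algorithm on the instances of Lemma 3.1, keep the output of largest MST-Sp, and rescale $\epsilon$. ∎

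## 5 Ruling out better ratios

Fix $\lambda\in\{1,2\}$ and a small $\delta>0$ with $1/\delta$ an integer. We reduce from Theorem 2.2 and obtain a gap close to $2\lambda/(2\lambda+1)$. By taking disjoint copies, we may assume that $|U|$ is large.

### 5.1 The construction

**Cells and roles.** Let $Z$ be a set of $\lfloor\delta^2|U|/(f+1)\rfloor$ new elements, called *checkers*, and let $W=U\cup Z$. Color the edges with $\chi=3fD/\delta^2$ colors so that each color class consists of at most $|Z|$ disjoint edges. For this, color greedily with $fD$ colors and divide each class evenly into $3/\delta^2$ parts. Give each edge $e$ a checker $z_e$, using distinct checkers within each color.

Each color partitions $W$ into *cells*: the sets $e\cup\{z_e\}$ for the edges of that color, and singletons. In the cell of $e$, the checker has *role* $0$ and the vertices have roles $1,\dots,f$. The element of a singleton cell has role $1$. Two roles are *compatible* if they are equal and nonzero, or if exactly one of them is $0$. Thus, between two copies of a cell, a vertex can be matched to its own copy, whereas $z_e$ needs a vertex of $e$.

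A *type* is a side (left or right) together with a sequence of roles. Two types are *compatible* if their sides differ and their sequences have equal length and are compatible in every position. Let $h=4\chi/\delta^2$, and let $\Gamma$ be the number of types of length less than $h$. The remaining constants are
$$Q=4^{1/\delta^2},\qquad R=8h\Gamma+1,\qquad L=4R^{\Gamma+1}+2.$$

**Ports and nodes.** We build two trees in which *ports* and *nodes* alternate. Each port has a name, a type and a weight $\omega$. At level $0$ there are a left port and a right port, both with empty name, empty role sequence and weight $1$. We also put $w_0=1$. For $j=1,\dots,h$, level $j$ is built as follows.

1. Let $d$ be the least integer such that at most $2^d$ ports exist so far. Assign to their names words in $[Q]^d$, so that distinct names agree in at most $\delta^2d$ positions. A greedy choice succeeds, because each word excludes at most $2^dQ^{(1-\delta^2)d}=Q^d/2^d$ words. Write $\phi_i(p)$ for the $i$-th letter of the word assigned to the name of $p$.

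2. Append one layer for each element of $[d]\times[Q]^j$, in any order. The first has $1/(R\chi d|W|)$ times the weight of the preceding layer. Each of the others has $1/R$ times the weight of the preceding layer.

3. Let $p$ be a port of level $j-1$, and let $p_0,\dots,p_{j-1}=p$ be the ports on its branch. For each position $i\in[d]$, consider the layer
$$\tau=(i,\phi_i(p_0),\dots,\phi_i(p_{j-1})).$$
Give $p$ the *slots* $a=(i,t)$ for $1\le t\le\omega(p)/(d|W|w_\tau)$. This bound is an integer. For each such slot and each $x\in W$, the port $p$ has a child node $(p,a,x)$. This node is *released* at layer $\tau$, has weight $w_\tau$, and has the type of $p$. It is a *checker node* if $x\in Z$.

4. For each color $c$, the node $v=(p,a,x)$ has a child port $(v,c)$ of weight $\omega(v)/\chi$. Its name is the name of $p$ followed by $a$, $c$ and the cell of $x$ in color $c$. Its type is the type of $p$ followed by the role of $x$ in that cell.

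On each side, the nodes of a level have total weight $1$, and so do the ports. Two ports with the same name have the same weight and the same slots. Their parents are released at the same layer, as are their children in any given slot. Two ports are *linked* if they have the same name and compatible types.

**Items.** For each type $g$ of length less than $h$, append an *item layer* $\tau(g)$ with $1/R$ times the weight of the preceding layer. A *large item* is a set of $L-2$ new points, and a *small item* is a set of $2$ new points. An item released at layer $\tau$ has weight $w_\tau$. A node $v$ of type $g$ owns:

- large items released at $\tau(g)$, of total weight $\lambda\omega(v)$;
- for each type $g'$ compatible with $g$, small items released at $\tau(g')$, of total weight $\lambda\omega(v)$.

Let $k$ be the number of large items and $b$ the number of small ones. The set $X$ is the union of all items, together with $2kL$ *extra points* when $\lambda=2$.

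**Blocks.** Identify a node with the union of the items owned by it and by its descendants. The *objects* are the nodes, the items, and $X$ itself, which is released at layer $0$ and has weight $1$. Two points share a block of layer $\tau$ if they belong to the same objects among those released at or before $\tau$. In particular, an object is a block at the layer where it is released.

Let $o_\tau\ge1$ be the number of objects released before layer $\tau$. All objects together have weight at most $1+2h+2\lambda h(1+\Gamma)\le R-1$. The layer weights fall by a factor of at least $R$ at each step, so
$$\sum_{\tau\ge1} w_\tau o_\tau\le1.\tag{2}$$
If $w_m$ is the weight of the last layer, then $bw_m\le R$, and the weights of the item layers sum to at most $R^\Gamma w_m$. Hence
$$\sum_{\text{item layers }\tau}w_\tau\cdot\frac{4b}{L-2}\le1.\tag{3}$$

**Lemma 5.1.** *The construction takes polynomial time.*

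*Proof.* Let $1/M_j$ be the weight of the last layer of level $j$, with $M_0=1$. At most $2h\chi M_{j-1}$ ports precede level $j$, so there $d=O(\log(2M_{j-1}))$. Therefore
$$M_j=M_{j-1}\,\chi d|W|\,R^{dQ^j}\le|W|\,(2M_{j-1})^{O(1)}.$$
Since $h$ is constant, $M_h$ is polynomial in $|U|$. So are $n=O(M_h)$ and the numbers $Q^d$ of words examined by the greedy codes. ∎

### 5.2 The YES case

**Lemma 5.2.** *If $U_0\subseteq U$ meets every edge, then some $(k,L)$-clustering has value at least $2\lambda h+h|U\setminus U_0|/|W|-2$.*

*Proof.* For each color $c$, let $\pi_c$ be the permutation of $W$ that swaps $z_e$ with one vertex of $e\cap U_0$, for every edge $e$ of color $c$, and fixes everything else. Then $x$ and $\pi_c(x)$ always share a cell and have compatible roles.

Level by level, we match the left ports bijectively to linked right ports and divide the nodes into *teams*. The two ports of level $0$ are matched. Suppose that $p$ is matched to $p'$, and let $a$ be one of their slots. Call $(p,a,x)$ and $(p',a,x)$ *twins*. Each pair of twins with $x\in U\setminus U_0$ is a team. All other nodes of $p$ and $p'$ in slot $a$ form one further team.

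Match the port $((p,a,x),c)$ to the port $((p',a,\pi_c(x)),c)$. These ports are linked and their parents are in the same team. It follows by induction that, at each earlier level, the ancestors of the nodes of a team lie in a single team.

Twins have equal weights and compatible types. So we can pair each large item of a node with its own small item of the twin, released at the same layer. This gives $k$ groups of $L$ points. Put all unused small items of a node into one group that contains a large item of that node. Put the extra points, if any, into one arbitrary group.

Apart from the extra points, every group consists of items owned by a single team. So at a node layer, the union of each team released there is a union of components, with at most one exception. At an item layer, the group of each large item released there is a component, with at most one exception per node and one for the extra points. In both cases there are at most $o_\tau$ exceptions.

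Counting a team released at $\tau$ with weight $w_\tau$, the teams of a level have weight at least $|U\setminus U_0|/|W|$. The large items have weight $2\lambda h$. By (2), the exceptions cost at most $1$, and so do the terms $-1$ in the definition of $\operatorname{val}$. ∎

Taking $U_0=U$ shows that the instance is always feasible.

### 5.3 The NO case

Assume the NO case and fix any $(k,L-1)$-clustering. A component at layer $\tau$ has *weight* $w_\tau$. Its *members* are the objects released at $\tau$ that it contains, and it is *pure* if it is the union of its members. Layer $\tau$ has at most $o_\tau$ impure components. By (2), their total weight over all layers is at most $1$.

For a node $v$, let $K(v)$ be the component of which it is a member. We say that $v$ is *stranded* if $K(v)$ is pure and has no member whose type is compatible with that of $v$. Let $y$ be the total weight of the stranded nodes. We first show that whatever these nodes earn is lost at the item layers.

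**Lemma 5.3.** *The pure components at item layers have total weight at most $2\lambda h-y+1$.*

*Proof.* Let $v$ be stranded, and consider a component that has a large item of $v$ as a member. It lies inside $K(v)$. A small member would be owned by a node whose type is compatible with that of $v$. That node has the same level as $v$ and meets the pure component $K(v)$, so it would be a member of $K(v)$. Hence there is no small member.

At each item layer, at most $2b/(L-1)$ pure components consist of small items only.

Suppose that $\lambda=1$, so that $n=(L-2)k+2b$. A component with $n'$ points holds at most $n'/(L-2)$ groups. If it consists of $t$ large items, it holds at most $t-1$. So if a layer has $r$ components of the latter kind, then $k\le n/(L-2)-r$, that is, $r\le2b/(L-2)$. By (3), the pure components with only one kind of item have total weight at most $1$. Every other pure component has a large member whose owner is not stranded, and such items have total weight $2h-y$.

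Suppose now that $\lambda=2$. The pure components with only small items have total weight at most $1$, by (3). Give each large item a charge of $1/2$ if its owner is stranded, and $1$ otherwise. A single large item is too small to be a component. By the first paragraph, every pure component with a large member then has charge at least $1$. The weighted sum of the charges is $2(2h-y)+y=4h-y$. ∎

A component at a node layer is *good* if it is pure, has at most $1/\delta$ members, and has no stranded member and no checker node as a member. The next lemma is the core of the reduction. Informally, forming many good components deprives some checkers of their partners, and the loss is inherited at all later levels.

**Lemma 5.4.** *The good components have total weight at most $5\delta h$.*

*Proof.* Walk down the left tree at random, starting from its port $p_0$ of level $0$. In step $j$, choose uniformly a position $i$, a slot $a$ of $p_{j-1}$ with that position, an element $x\in W$ and a color $c$. Put $v_j=(p_{j-1},a,x)$ and $p_j=(v_j,c)$. Each left node is visited with probability equal to its weight.

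Call step $j$ *good* if $K(v_j)$ is good. Every good component has a left member, so it suffices to bound the expected number of good steps.

Let $N_0$ consist of the right port of level $0$. For $j\ge1$, let $N_j$ be the set of ports linked to $p_j$ whose parents are members of $K(v_j)$. We use the following fact.

> $(\ast)$ If $p'$ is linked to $p_{j-1}$ and a child of $p'$ is a member of $K(v_j)$, then $p'\in N_{j-1}$.

This is clear for $j=1$. For $j>1$, the parent of $p'$ is released at the same layer as $v_{j-1}$, and it meets $K(v_j)\subseteq K(v_{j-1})$. It is therefore a member of $K(v_{j-1})$.

By $(\ast)$, every port of $N_j$ has the form
$$((p',a,x'),c),\qquad p'\in N_{j-1},\tag{4}$$
where $x'$ shares a cell of color $c$ with $x$ and has a compatible role. In particular, once $N_j$ is empty it stays empty. Step $j$ is *live* if $N_{j-1}\neq\emptyset$ and *dead* otherwise.

In a live step, after $a$ is chosen and before $x$ and $c$ are, define
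$$Y=\{x'\in U:\ \text{for all }p'\in N_{j-1},\ \text{no member of }K((p',a,x'))\text{ is a checker node}\}.$$
Every good step falls under one of the following four cases.

*Case 1: live steps with $|Y|\ge2\delta|U|$.* The set $Y$ contains at least $\delta|U|$ edges. Otherwise, deleting one vertex from each would leave more than $\delta|U|$ vertices that contain no edge.

Suppose that the walk picks $x=z_e$ and the color of $e$, for some edge $e\subseteq Y$. A port of the form (4) has $x'\in e$, and the checker node $v_j$ is a member of the component of its parent. This contradicts $x'\in Y$, so $N_j=\emptyset$.

Distinct edges give distinct pairs $(x,c)$. So such a step is the last live one with conditional probability at least $\delta|U|/(\chi|W|)\ge\delta/(2\chi)$. The expected number of these steps is therefore at most $2\chi/\delta$.

*Case 2: live steps with $|Y|<2\delta|U|$ and $x\in Y$.* Their expected number is at most $2\delta h$.

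*Case 3: live good steps with $x\notin Y$.* Let $\Phi_j=\min\{|N_j|,1/\delta\}$, so that $\Phi_0=1$. Call a step *calm* if the cell of $x$ in color $c$ is a singleton. A step fails to be calm with probability at most $(f+1)|Z|/|W|\le\delta^2$, and it then raises $\Phi$ by at most $1/\delta-1$.

In a calm step, $|N_j|$ is the number of $p'\in N_{j-1}$ for which $(p',a,x)$ is a member of $K(v_j)$. So $\Phi$ does not increase. Suppose that the step is also live and good, with $x\notin Y$. Then $x\in U$, and for some $p'\in N_{j-1}$ the component of $(p',a,x)$ has a checker node as a member. That component is not $K(v_j)$, so $|N_j|<|N_{j-1}|$. Moreover $|N_j|<1/\delta$, because $K(v_j)$ has at most $1/\delta$ members, one of which is $v_j$. Hence $\Phi$ drops by at least $1$.

Since $\Phi\ge0$, the expected number of calm steps in this case is at most $1+\delta^2h(1/\delta-1)$. Adding the steps that are not calm gives at most $1+\delta h$.

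*Case 4: dead good steps.* Let $l$ be the first such step, and condition on the walk up to it. Consider the members of $K(v_l)$ whose types are compatible with that of $v_l$, and let $P$ be the set of their parent ports. Then $|P|\le1/\delta$. Since $N_{l-1}=\emptyset$, fact $(\ast)$ shows that no port of $P$ has the same name as $p_{l-1}$.

If a later step $j$ is good, then $K(v_j)$ has a member $v'$ whose type is compatible with that of $v_j$. As $K(v_j)\subseteq K(v_l)$ and $K(v_l)$ is pure, $v'$ descends from a member of $K(v_l)$. Compatibility passes to prefixes, so $v'$ descends from some $p'\in P$.

Now $v'$ and $v_j$ are released at the same layer. By the definition of that layer, $\phi_i(p')=\phi_i(p_{l-1})$, where $\phi$ is the code of level $j$ and $i$ is the position chosen in step $j$. The probability that this holds for some $p'\in P$ is at most $|P|\delta^2\le\delta$. So the expected number of steps in this case is at most $1+\delta h$.

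The four cases add up to $2\chi/\delta+2+4\delta h\le5\delta h$. ∎

### 5.4 The lower bound

We can now prove our main theorem.

**Theorem 5.5.** *For every $\gamma>2/3$ there is an $\epsilon>0$ such that, unless P = NP, MST-Sp has no polynomial-time $(1-\epsilon,\gamma)$-approximation. This holds even for distinct integer points on a line and constant $L$. For every $\gamma>4/5$, it holds under the further restriction $n\ge2kL$.*

*Proof.* In the YES case $|U\setminus U_0|/|W|\ge1-2\delta$. Lemma 5.2 then gives a $(k,L)$-clustering of value at least $(2\lambda+1-2\delta)h-2$.

In the NO case, take any $(k,L-1)$-clustering. We bound the weight of its pure components at node layers, using that the nodes have total weight $2h$.

- Those with a stranded member have weight at most $y$.
- Those with more than $1/\delta$ members have weight at most $2\delta h$.
- Those with a checker node as a member have weight at most $2h|Z|/|W|\le2\delta h$.
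- The others are good and have weight at most $5\delta h$, by Lemma 5.4.

Adding the impure components and using Lemma 5.3, the value is at most
$$1+(y+9\delta h)+(2\lambda h-y+1)=(2\lambda+9\delta)h+2.$$

Apply Lemma 3.2 with $T=k/w_m$. The points receive polynomially bounded integer coordinates, and $\operatorname{val}\le\text{MST-Sp}/T\le\operatorname{val}+1$. Since $\delta h\ge3$, in the YES case some $(k,L)$-clustering has MST-Sp at least $(2\lambda+1-3\delta)hT$. In the NO case, every $(k,L-1)$-clustering has MST-Sp at most $(2\lambda+10\delta)hT$.

Given $\gamma>2\lambda/(2\lambda+1)$, choose $\delta$ so that $\gamma(2\lambda+1-3\delta)>2\lambda+10\delta$, and put $\epsilon=1/L$. A $(1-\epsilon,\gamma)$-approximation then distinguishes the two cases. Taking $\lambda=1$ gives the bound $2/3$. Taking $\lambda=2$ gives $4/5$, and the extra points ensure that $n\ge2kL$. ∎

## 6 Final Remarks

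The two criteria of [LM23] respond differently to a small relaxation of the minimum size. Min-Sp can then be matched exactly, whereas MST-Sp has approximation threshold $2/3$.

Our results have two limitations. The matching algorithm is quasi-polynomial, and we do not know whether $2/3-\epsilon$ can be reached in polynomial time. The only step that is not polynomial is the dynamic program of Lemma 4.5. Also, the constant $L$ in the reduction is enormous, so the relaxation that it tolerates is constant but very small.

When $n\ge2kL$, our results place the threshold between $2/3$ and $4/5$. Its exact value remains open.

## A Proof of Lemma 2.1

Form the bipartite graph between subsets $J$ and groups $C$, with an edge of weight $|J\cap C|$ whenever this is positive. While there is a cycle, alternately raise and lower its weights by the same amount until an edge vanishes. This preserves the total weight at every vertex.

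Root each tree of the resulting forest at a group, and give every subset to its parent. A group receives all of its children in full. It loses only the weight of the edge to its own parent, which is at most $x$. ∎

## B Proof of Lemma 4.4

Replace the lumps by their points, so that each group has at least $(1-2\epsilon)L$ points. If $L\ge\epsilon^{-5}$, apply Lemma 2.1 to the maximal tiny blocks. Each group keeps at least $(1-3\epsilon)L$ points, and no tiny block meets two groups. Every tiny block lies inside or outside each non-tiny block. So a group meets a non-tiny block only if one of its lumps did. Hence no $c_i$ decreases.

Suppose that there are $k'<k$ groups. Then $1\le k-k'\le\epsilon^2k$. Order the groups so that every component at every layer is an interval. Give the gap between two consecutive groups the total weight of the layers at which they lie in different components. These gap weights sum to the value of the clustering.

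Let $r=\lceil\epsilon k\rceil\le2\epsilon k$. There are at least $\lfloor k'/r\rfloor\ge1/(4\epsilon)$ disjoint windows of $r$ consecutive groups. The inner gaps of one window therefore carry at most a $4\epsilon$ fraction of the value.

Redistribute the points of that window as evenly as possible into $r+k-k'\le(1+\epsilon)r$ groups. Each has at least $\lfloor(1-4\epsilon)L\rfloor$ points. Every gap that is not inside the window still separates components at the same layers. So at least a $1-4\epsilon$ fraction of the value remains. ∎
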